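\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\it Proof:\/}\ }{\hfill{\it Q.E.D.}\par\medskip}

\newcommand{\R}{\mathbf{R}}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\DD}{\mathbf{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{{\rm diag}}
\newcommand{\He}{{\rm He}}

\begin{document}

\title{\LARGE \bf Harmonic IQC Multipliers for Input Delays:\\
Convex Exact-Memory Synthesis and Its Optimality\\
against Linear Uncertainty for Slowly Varying Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
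\maketitle

\begin{abstract}
A time-varying input delay satisfies many integral quadratic constraints (IQCs), and a design should be able to use them together.
This paper studies $\mathcal{H}_\infty$ exact-memory output feedback for linear parameter-varying (LPV) plants when the delay is described by finitely many diagonal dynamic multipliers with constant matrix scalings.
Because a delay is linear, these multipliers can be combined harmonically instead of being added.
We obtain LMIs that are jointly convex in the Lyapunov matrices and all scalings, and that are feasible whenever the usual non-convex problem over sums of multipliers is feasible.
Our main theorem is a converse.
For time-invariant plants, and for LPV plants in the limit of slow parameter variation, the LMIs are necessary for robust performance against all linear causal operators that satisfy the given IQCs.
This holds even for nonlinear controllers that know the operator causally.
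In contrast, synthesis over sums of multipliers is shown to be NP-hard, already for single-input time-invariant plants.
Closed-form examples show that summing multipliers can lose an arbitrarily large factor in the certified delay bound.
\end{abstract}

\section{Introduction}
\label{Sec.Intro}

Delays in the actuation path limit what feedback can achieve, and they are hardest to handle when they vary in time.
The framework of integral quadratic constraints (IQCs) \cite{MR97} replaces the delay by quadratic inequalities between its input and output.
Libraries of such inequalities are available \cite{KL04,KR07,PS15}.
No single multiplier is best for every plant, so the recommended practice is to list several and to optimize over their conic combinations \cite{PS15}.

This search is convex for a given controller.
When the controller is also unknown, one usually alternates between the two \cite{VS14,WPS16}.
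Yuan and Wu \cite{YW17} obtained convex conditions by means of an exact-memory controller, which contains a copy of the delay, and Wu \cite{Wu26a} extended the method to linear parameter-varying (LPV) plants.
These LPV conditions rest on a slack-variable bound.
As noted in \cite[Remark~1]{Wu26b}, the bound is exact for one multiplier and may be conservative for several.
Three questions therefore remain.
Can this loss be removed while keeping convexity?
What is the best performance that a given library of IQCs can guarantee?
Could a controller that makes more elaborate use of the measured delay do better than one with a single delay loop?

Related results do not answer these questions.
Inverse, or dual, multipliers make robust feedforward design convex \cite{KS09,VS18}, but there the design does not close a loop.
Gain-scheduled synthesis is convex for constant scalings \cite{Pac94} and for dynamic $D$-scales \cite{SK12}, with one norm bound on each block.
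The S-procedure is lossless for shift-invariant quadratic constraints on signals \cite{MT93}, and constant scalings are exact for structured time-varying uncertainty with one norm bound on each block \cite{Sha94}.
Converse theorems that allow nonlinear controllers are known for unstructured uncertainty \cite{PT87} and for signal-wise IQC models \cite{SP95}.
These results suggest that conic combinations extract all the information in a library.
We show that this fails when several IQCs constrain the same \emph{linear} operator.

We answer the three questions for diagonal multipliers $\diag\{|\phi_k|^2,-1\}$, the type used in the designs of \cite{Wu26a,Wu26b}.
The contributions are as follows.
\begin{itemize}
\item
We give synthesis LMIs for LPV plants that are jointly convex in the Lyapunov matrices and all scalings, with a reconstruction of the controller (Theorem~\ref{Thm.Syn}).
They are feasible whenever the unrelaxed, non-convex conic problem with constant scalings is feasible (Theorem~\ref{Thm.Dom}).
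\item
We prove that these LMIs are necessary for robust performance against the linear causal operators described by the library, for time-invariant plants and in the limit of slow parameter variation (Theorem~\ref{Thm.Nec}).
The competing controller may be nonlinear and may contain any number of copies of the operator.
For this uncertainty class one delay loop is therefore optimal, and in the time-invariant case one semidefinite program gives the optimal gain.
\item
We prove that the unrelaxed conic problem is NP-hard when the number of multipliers is part of the input (Theorem~\ref{Thm.NP}).
Thus the exact problem is convex, while its customary conservative substitute is intractable.
\item
For memoryless control with one input, we confine the non-convexity to one scalar, whatever the number of multipliers.
For stabilization alone it disappears (Corollary~\ref{Cor.Mem}).
\end{itemize}

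Several ingredients are classical.
The harmonic combination is a parallel sum \cite{AD69}, or equivalently a conic combination of dual multipliers.
Its validity follows from the sum-space estimate of interpolation theory \cite{BL76}.
We parameterize spectral factors by an LMI as in \cite{And69}, and the resulting variable plays the role of a terminal cost \cite{SV18}.
Our converse uses the shifted signals and finite-rank perturbations of \cite{MT93,Sha94}.
We apply them to adjoint trajectories with random signs, which gives perturbations that do not depend on the controller and that it cannot anticipate.

{\bf Notation}.
$\RH$ is the set of proper, stable, real rational matrices, and $L_2=L_2(\R)$.
Signals in $L_{2+}$ vanish for $t<0$, and $P_t$ is truncation to $(-\infty,t]$.
An asterisk denotes the adjoint, and $\He\{X\}=X+X^T$.
We write $|x|_X^2=x^*Xx$ and $\|x\|_X^2=\int|x(t)|_X^2dt$, and omit $X=I$.
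The symbol $\star$ marks blocks fixed by symmetry, and ${\rm Ker}\,X$ is a basis matrix of the null space.

Section~\ref{Sec.Prob} states the problem, and Section~\ref{Sec.Main} contains the results and their proofs.
Section~\ref{Sec.Ex} gives two examples, and Section~\ref{Sec.Con} concludes.

\section{Problem Formulation}
\label{Sec.Prob}

Let $\tau(t)\in[0,\bar\tau]$ with $|\dot\tau|\le r$, and put $(\cS_\tau u)(t)=u(t)-u(t-\tau(t))$.
Following \cite{Wu26a}, we write the input-delayed plant as
\begin{align}
\label{Plant}
\begin{aligned}
\dot x&=A(\rho)x+B_1(\rho)d+B_2(\rho)(u-w)+d_x,\\
e&=C_1(\rho)x+D_{11}(\rho)d+D_{12}(\rho)(u-w),\\
y&=C_2(\rho)x+D_{21}(\rho)d+d_y,\qquad\qquad w=\delta u,
\end{aligned}
\end{align}
with $x\in\R^n$, $u\in\R^m$ and $\delta=\cS_\tau$.
The inputs $d_x,d_y$ serve only to define internal stability.
The matrices are continuous on a compact convex set $\cP$.
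A trajectory $\rho(\cdot)$ is \emph{admissible} if it is $C^1$, stays in $\cP$ and satisfies $|\dot\rho_i|\le\nu$ for all $i$.
The plant is time-invariant (LTI) when $\cP$ is a point.
No rank conditions are imposed.

\begin{definition}
\label{Def.Class}
A \emph{library} is a list of nonzero scalar functions $g_1,\dots,g_N\in\RH$.
Its class $\DD$ consists of all linear causal maps $\delta:g_1L_2+\dots+g_NL_2\to L_2$ such that
\begin{align}
\label{Bounds}
\|\delta g_kf\|\le\|f\|\qquad\mbox{for all } f\in L_2,\quad k=1,\dots,N.
\end{align}
On vector signals, $\delta$ acts componentwise.
\end{definition}

With $\phi_k=1/g_k$, the bound (\ref{Bounds}) is the IQC with multiplier $\diag\{|\phi_k|^2M_k,-M_k\}$ for any constant $M_k>0$.
This is the case $\Psi_{12,k}=0$, with scalar weights, of \cite[Assumption~2]{Wu26a}.
Our sufficient conditions apply to delays under the following assumption.

\begin{assumption}
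\label{Ass.Lib}
$\cS_\tau\in\DD$ for every $\tau:\R\to[0,\bar\tau]$ with $|\dot\tau|\le r$.
\end{assumption}

The set of delays is translation invariant, so bounds proved on the half-line extend to $\R$.
Two elementary valid weights \cite{KL04,KR07} are
\begin{align}
\label{Elem}
g_a(s)=\frac1{\bar\tau s+\epsilon}\quad(\epsilon>0),\qquad
g_b=\frac1\kappa,\quad\kappa=1+\frac1{\sqrt{1-r}}\quad(r<1).
\end{align}
We allow strictly proper weights because $\cS_\tau$ is unbounded on $L_2$ when $r\ge1$.

An \emph{exact-memory} controller is a finite-dimensional linear system from $(y,w)$ to $u$ whose matrices are continuous in $(\rho,\dot\rho)$.
It obtains $w$ from one internal copy of the delay.
A \emph{memoryless} controller is one that does not use $w$.
For comparison we admit a much larger class.
A \emph{causal} controller is any rule that determines $P_tu$ from $P_ty$, $P_tw$, $P_t\rho$ and the operator $P_t\delta$, consistently in $t$.
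It may be nonlinear, time-varying and infinite-dimensional.

\begin{definition}
\label{Def.Ach}
A controller \emph{achieves} $\gamma$ at rate $\nu$ if there are $\gamma'<\gamma$ and $c>0$ with the following property.
For all $\delta\in\DD$, all admissible $\rho$ and all $d,d_x,d_y\in L_{2+}$, the loop started from rest has a unique solution on each interval $[0,t]$, and
\begin{align}
\label{Ach}
\|e\|\le\gamma'\|d\|+c\|(d_x,d_y)\|,\qquad\|(x,u,w)\|\le c\|(d,d_x,d_y)\|.
\end{align}
\end{definition}

Finally we record the conventional design problem.

\begin{definition}
\label{Def.Conic}
Suppose that $\phi_k=1/g_k\in\RH$ for all $k$, and let $x_\psi$ be the state of a stable realization of $z_k=\phi_ku$.
A \emph{conic certificate} consists of an exact-memory controller with state $x_c$, constant matrices $M_k>0$, and a function $V=x_{cl}^TP(\rho)x_{cl}$, where $x_{cl}=(x,x_\psi,x_c)$ and $P>0$ is $C^1$, such that
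\begin{align}
\label{Conic}
\dot V+\gamma^{-2}|e|^2-|d|^2+\sum_{k=1}^N\left(|z_k|_{M_k}^2-|w|_{M_k}^2\right)
\end{align}
is a negative definite form in $(x_{cl},w,d)$ for all admissible $(\rho,\dot\rho)$, with $d_x=d_y=0$.
\end{definition}

Up to normalization, this is the analysis inequality of \cite{Wu26a} before the slack variable is introduced.
That paper also lets the scalings depend on $\rho$.
We keep them constant, because a time-varying matrix does not commute with the delay and (\ref{Bounds}) then does not imply the scaled IQC.

\section{Output Feedback Control Synthesis}
\label{Sec.Main}

For matrices $Y_1,\dots,Y_N\ge0$ of size $m\times m$, define
\begin{align*}
Y=\sum_kY_k,\qquad\Lambda=\diag\{Y_1,\dots,Y_N\},\qquad Z(j\omega)=\sum_k|g_k(j\omega)|^2Y_k .
\end{align*}

\subsection{Harmonic Multipliers}

We first show that $\diag\{Z^{-1},-Y^{-1}\}$ is a valid multiplier, and that every conic combination is dominated by a multiplier of this form.

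\begin{theorem}
\label{Thm.Harm}
(a) Let all $Y_k>0$, and let $G\in\RH$ satisfy $GG^*\le Z$ on the imaginary axis.
Then $\|\delta Gv\|_{Y^{-1}}\le\|v\|$ for all $\delta\in\DD$ and $v\in L_2$.

(b) Given $M_k>0$, put $M=\sum_kM_k$ and $Y_k=M^{-1}M_kM^{-1}$.
Then $Y^{-1}=M$, and $Z^{-1}\le\sum_k|g_k|^{-2}M_k$ wherever no $g_k$ vanishes.
\end{theorem}

\begin{proof}
(a) The matrix $Z(j\omega)$ is invertible for almost all $\omega$.
Define $v_k$ by its Fourier transform $\hat v_k=\bar g_kY_kZ^{-1}G\hat v$.
Then $\sum_kg_kv_k=Gv$, and
\[
\sum_k|\hat v_k|_{Y_k^{-1}}^2=\hat v^*G^*Z^{-1}G\hat v\le|\hat v|^2 .
\]
By linearity, $\delta Gv=\sum_kw_k$ with $w_k=\delta g_kv_k$.
Constant matrices commute with $\delta g_k$, so $\|w_k\|_{Y_k^{-1}}\le\|v_k\|_{Y_k^{-1}}$.
The Cauchy--Schwarz inequality $|\sum_kw_k|_{Y^{-1}}^2\le\sum_k|w_k|_{Y_k^{-1}}^2$ gives the claim.

(b) Clearly $Y=M^{-1}$. Take a Schur complement in
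\[
\begin{bmatrix}\sum_k|g_k|^{-2}M_k&M\\M&MZM\end{bmatrix}
=\sum_k\begin{bmatrix}|g_k|^{-2}M_k&M_k\\M_k&|g_k|^2M_k\end{bmatrix}\ge0 .
\]
\end{proof}

The signals $v_k$ depend non-causally on $v$. They occur only in this proof and are never implemented.

\subsection{Exact-Memory Control}

Let $(A_g,B_g,C_g,D_g)$ be a minimal realization, of order $n_g$, of $F=[\,g_1I_m\ \cdots\ g_NI_m\,]$, so that $Z=F\Lambda F^*$.
For a symmetric matrix $\Sigma$, put
\begin{align*}
\Theta=\begin{bmatrix}B_g\\D_g\end{bmatrix}\Lambda\begin{bmatrix}B_g\\D_g\end{bmatrix}^T
+\begin{bmatrix}\He\{A_g\Sigma\}&\star\\C_g\Sigma&0\end{bmatrix}.
\end{align*}
The second term vanishes under congruence with $[\,C_g(j\omega I-A_g)^{-1}\ \ I\,]$. Hence
\begin{align}
\label{Factor}
\Theta=\begin{bmatrix}L\\W\end{bmatrix}\begin{bmatrix}L\\W\end{bmatrix}^T,\quad
G(s)=C_g(sI-A_g)^{-1}L+W\quad\Longrightarrow\quad GG^*=Z .
\end{align}
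Suppressing $\rho$, define
\begin{gather*}
\cA=\begin{bmatrix}A&B_2C_g\\0&A_g\end{bmatrix},\qquad
\cC=\begin{bmatrix}C_1&D_{12}C_g\end{bmatrix},\qquad
E=\begin{bmatrix}I_n\\0\end{bmatrix},\\
H_1=\begin{bmatrix}B_1\\0\\D_{11}\end{bmatrix},\qquad
H_2=\begin{bmatrix}B_2\\0\\D_{12}\end{bmatrix},\qquad
H_3=\begin{bmatrix}0&B_2\\I_{n_g}&0\\0&D_{12}\end{bmatrix},\qquad
\mathcal N={\rm Ker}\begin{bmatrix}C_2&D_{21}&0\end{bmatrix}.
\end{gather*}

\begin{theorem}
\label{Thm.Syn}
Suppose that there are constant matrices $Y_k>0$ and $\Sigma=\Sigma^T$, and symmetric $C^1$ functions $R(\rho)$, $S(\rho)$ of orders $n+n_g$ and $n$, such that for all $\rho\in\cP$ and $|\dot\rho_i|\le\nu$
\begin{align}
\Theta&\ge0,\label{LMI0}\\
\begin{bmatrix}\He\{\cA R\}-\dot R&\star\\\cC R&-\gamma^2I\end{bmatrix}
+H_1H_1^T+H_2YH_2^T-H_3\Theta H_3^T&<0,\label{LMI1}\\
\mathcal N^T\begin{bmatrix}\He\{SA\}+\dot S&\star&\star\\B_1^TS&-I&\star\\C_1&D_{11}&-\gamma^2I\end{bmatrix}\mathcal N&<0,\label{LMI2}\\
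\begin{bmatrix}R&E\\E^T&S\end{bmatrix}&>0.\label{LMI3}
\end{align}
Then an exact-memory controller of order $n+2n_g$ achieves $\gamma$ at rate $\nu$.
Under Assumption~\ref{Ass.Lib}, the bounds (\ref{Ach}) hold in particular for every admissible delay.
\end{theorem}

These conditions are jointly affine in $(Y_k,\Sigma,R,S,\gamma^2)$.
Condition (\ref{LMI2}) is the estimation LMI of the delay-free plant.
It is useful to write (\ref{LMI1}) as a quadratic form.
With
\begin{align}
\label{ab}
\psi=(\lambda,\zeta),\qquad a=B_2^T\lambda+D_{12}^T\eps,\qquad b=B_1^T\lambda+D_{11}^T\eps,
\end{align}
it says that the following form is negative definite in $(\psi,\eps)$:
\begin{align}
\label{Form1}
2\psi^TR(\cA^T\psi+\cC^T\eps)-\psi^T\dot R\psi-\gamma^2|\eps|^2+|b|^2+|a|_Y^2-|(\zeta,a)|_\Theta^2 .
\end{align}
We use the standard solution of the nominal LPV problem.

\begin{lemma}[\cite{GA94,WYPB96,AA98}]
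\label{Lem.LPV}
Consider a plant
\[
\dot\chi=\mathsf A\chi+\mathsf B_1\mathsf d+\mathsf B_2v,\qquad
\mathsf e=\mathsf C_1\chi+\mathsf D_{11}\mathsf d+\mathsf D_{12}v,\qquad
\mathsf y=\mathsf C_2\chi+\mathsf D_{21}\mathsf d,
\]
with matrices continuous on $\cP$.
The following are equivalent, all inequalities being required for all admissible $(\rho,\dot\rho)$.

(a) Some finite-dimensional linear controller, continuous in $(\rho,\dot\rho)$, and some closed-loop quadratic storage $V$ with a $C^1$ matrix $P(\rho)>0$ make $\dot V+|\mathsf e|^2-|\mathsf d|^2$ negative definite.

(b) There are symmetric $C^1$ functions $R,S_a$ with $\left[\begin{smallmatrix}R&I\\I&S_a\end{smallmatrix}\right]>0$ such that, for nonzero arguments,
\begin{align*}
2\psi^TR(\mathsf A^T\psi+\mathsf C_1^T\mu)-\psi^T\dot R\psi+|\mathsf B_1^T\psi+\mathsf D_{11}^T\mu|^2&<|\mu|^2
&&\mbox{if }\ \mathsf B_2^T\psi+\mathsf D_{12}^T\mu=0,\\
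2\chi^TS_a(\mathsf A\chi+\mathsf B_1\mathsf d)+\chi^T\dot S_a\chi+|\mathsf C_1\chi+\mathsf D_{11}\mathsf d|^2&<|\mathsf d|^2
&&\mbox{if }\ \mathsf C_2\chi+\mathsf D_{21}\mathsf d=0.
\end{align*}
Under (b), the controller can be taken of the same order as the plant.
\end{lemma}

No rank conditions are needed here.
Given (b), take $P=\left[\begin{smallmatrix}S_a&U\\U&U\end{smallmatrix}\right]$ with $U=S_a-R^{-1}$.
The elimination lemma gives controller matrices at each $(\rho,\dot\rho)$.
They solve a strict LMI, so a partition of unity makes them continuous.

\medskip
\noindent{\it Proof of Theorem~\ref{Thm.Syn}:\/}
The controller is constructed in three steps.

{\bf Step 1.} Factor $\Theta$ as in (\ref{Factor}), and put the filter
\begin{align}
\label{Pre}
\dot\xi=A_g\xi+Lv,\qquad u=C_g\xi+Wv
\end{align}
in front of the plant.
Regard $w$ as an external input.
The \emph{augmented plant} has control $v$ and
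\[
\chi=(x,\xi),\qquad\mathsf d=(d,Y^{-1/2}w),\qquad\mathsf e=(e/\gamma,v),\qquad\mathsf y=(y,w,\xi).
\]
The state $\xi$ is measured because the filter belongs to the controller.

{\bf Step 2.} Apply Lemma~\ref{Lem.LPV} to this plant.
With $\mu=(\gamma\eps,\mu_2)$, the first constraint in (b) reads $\mu_2=-L^T\zeta-W^Ta$.
Thus $|\mu_2|^2=|(\zeta,a)|_\Theta^2$, and the first inequality is (\ref{LMI1}).
The second constraint forces $\xi=0$ and $w=0$.
The second inequality therefore involves only $S=E^TS_aE$, and it is (\ref{LMI2}) after a Schur complement.
By (\ref{LMI3}) we have $S>0$ and $R>ES^{-1}E^T$.
Hence $S_a=\diag\{S,kI\}$ satisfies the coupling condition on $\cP$ for a large constant $k$.
We obtain a controller of order $n+n_g$.
By compactness, the nominal loop is uniformly exponentially stable, and its gain from $\mathsf d$ to $\mathsf e$ is at most some $c_0<1$.

{\bf Step 3.} Combine this controller with (\ref{Pre}), and close the loop $w=\delta Gv$.
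By Theorem~\ref{Thm.Harm}(a), $Y^{-1/2}\delta G$ is a causal linear contraction.
A Neumann series gives well-posedness, and a uniform finite gain from $(d,d_x,d_y)$ to all signals.
For $d_x=d_y=0$,
\[
\gamma^{-2}\|e\|^2+\|v\|^2\le c_0^2\left(\|d\|^2+\|v\|^2\right),
\]
so $\|e\|\le c_0\gamma\|d\|$. Superposition gives (\ref{Ach}).\hfill{\it Q.E.D.}

\medskip
These convex conditions lose nothing against the non-convex conic problem, at any parameter rate.

\begin{theorem}
\label{Thm.Dom}
Suppose that $1/g_k\in\RH$ for all $k$.
If a conic certificate exists for $(\gamma,\nu)$, with a controller of any order, then (\ref{LMI0})--(\ref{LMI3}) are feasible for the same $(\gamma,\nu)$.
\end{theorem}

\begin{proof}
Choose $Y_k$ as in Theorem~\ref{Thm.Harm}(b).
Then $Z>0$ on the extended imaginary axis.
The stabilizing solution $\Sigma$ of the spectral factorization Riccati equation \cite[Ch.~13]{ZDG96} gives a factorization (\ref{Factor}) with $W$ invertible and $A_g-LW^{-1}C_g$ Hurwitz.
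In particular (\ref{LMI0}) holds.

Append the stable filter $v=G^{-1}u$, with state $\xi$, to the certified loop.
The vector $x_f=(x_\psi,\xi)$ is the state of a stable LTI system driven by $u$.
By Theorem~\ref{Thm.Harm}(b), $|\hat v|^2\le\sum_k|\hat z_k|_{M_k}^2$ at every frequency.
For each $\eta>0$, the strict KYP lemma \cite{Ran96} therefore gives a symmetric $Q$ for which
\[
\frac d{dt}\left(x_f^TQx_f\right)+|v|^2-\sum_k|z_k|_{M_k}^2-\eta|u|^2
\]
is negative definite in $(x_f,u)$.
Choose $\eta$ so small that (\ref{Conic}) remains negative definite after $\eta|u|^2$ is added.
Summing the two forms, we find that $V_1=V+x_f^TQx_f$ makes
\[
\dot V_1+\gamma^{-2}|e|^2+|v|^2-|d|^2-|w|_{Y^{-1}}^2
\]
negative definite in $(x_{cl},\xi,w,d)$.

For frozen $\rho$ and $w=d=0$, the dynamics of $x_{cl}$ are Hurwitz by (\ref{Conic}), and so are those of $(x_{cl},\xi)$.
Since $\dot V_1$ is negative definite along them, $V_1$ is positive definite.
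The loop is the augmented plant under a controller with state $(x_c,x_\psi)$ and output $v=W^{-1}(u-C_g\xi)$.
Thus statement (a) of Lemma~\ref{Lem.LPV} holds.
By Step 2 above, the resulting $R$ and $S=E^TS_aE$ satisfy (\ref{LMI1}) and (\ref{LMI2}).
The matrix in (\ref{LMI3}) is a principal submatrix of the coupling matrix.
\end{proof}

\subsection{Optimality among All Causal Controllers}

We now come to the main result.

\begin{theorem}
\label{Thm.Nec}
For any plant (\ref{Plant}), any library and any $\gamma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\nu>0$, a causal controller achieves $\gamma$ at rate $\nu$ against the class $\DD$.
\item[(ii)] Conditions (\ref{LMI0})--(\ref{LMI3}) are feasible with $\nu=0$.
\item[(iii)] For some $\nu>0$, an exact-memory controller of order $n+2n_g$ achieves $\gamma$ at rate $\nu$ against the class $\DD$.
\end{enumerate}
In particular, for an LTI plant the infimum of $\gamma^2$ over all causal controllers is the value of one semidefinite program.
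\end{theorem}

\begin{proof}
If (ii) holds, then by compactness the same solution works for small $\nu>0$, and Theorem~\ref{Thm.Syn} gives (iii).
Clearly (iii) implies (i).
Assume (i).

{\bf Step 1: Regularization.}
For $0<\alpha\le1$, put
\[
\bar d=(d,\,d_x/\alpha,\,d_y/\alpha),\qquad\bar e=(e,\,\alpha x,\,\alpha u,\,\alpha w).
\]
By (\ref{Ach}), $\|\bar e\|\le(\gamma'+2c\alpha)\|\bar d\|$.
Fix $\alpha$ and $0<\beta<\gamma$ such that every closed-loop trajectory satisfies
\begin{align}
\label{Reg}
\|\bar e\|\le\beta\|\bar d\| .
\end{align}

{\bf Step 2: Experiments.}
An \emph{experiment} consists of a frozen $\rho\in\cP$, a horizon $T$ and the following square-integrable signals. None of them involves the controller.
\begin{itemize}
\item
A \emph{past}: a solution $(x^\circ,\bar d^\circ,\bar e^\circ)$ of the plant equations on $[-T,0]$ with $u=w=0$, $x^\circ(-T)=0$ and $y\equiv0$.
\item
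A \emph{future}: a signal $\bar\eps=(\eps,\eps_x,\eps_u,\eps_w)$ on $[0,T]$, with the solution of
\[
-\dot\lambda=A^T\lambda+C_1^T\eps+\alpha\eps_x,\qquad\lambda(T)=0 .
\]
With $a,b$ as in (\ref{ab}), it defines $\bar b=(b,\alpha\lambda,0)$, $p=a+\alpha\eps_u$ and $q=a-\alpha\eps_w$ on $[0,T]$.
\item
An arbitrary extension of $p$ to $[-T,0]$.
\end{itemize}
All signals are zero outside the stated intervals, so $T$ can be increased freely.
Along any trajectory of the frozen plant, differentiation gives
\begin{align}
\label{Pair}
\frac d{dt}(\lambda^Tx)=-\bar\eps^T\bar e+\bar b^T\bar d+p^Tu-q^Tw\qquad\mbox{on }[0,T].
\end{align}
To each experiment we attach
\begin{gather*}
J=2\lambda(0)^Tx^\circ(0)+\beta^{-2}\|\bar e^\circ\|^2-\|\bar d^\circ\|^2+\|\bar b\|^2-\beta^2\|\bar\eps\|^2,\\
\Gamma=\int_\R qq^Tdt,\qquad\Gamma_k=\int_\R(g_k^*p)(g_k^*p)^Tdt .
\end{gather*}
For a finite family of experiments, possibly at different values of $\rho$, these symbols denote the sums over the family.

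{\bf Step 3: If a finite family has $\Gamma_k<\Gamma$ for all $k$, then $J\le0$.}
Note that $\Gamma>0$.
Take a common $T$ and an integer $\ell\ge2$.
In $(0,\infty)$ lay out $\ell$ successive rounds.
Each round has one slot of length $2T$ for each experiment, and all slots are separated by long gaps.
Time $0$ of an experiment is placed at the center of its slot.
Hold $\rho$ at the value of the experiment in each slot.
Since $\cP$ is convex and $\nu>0$, this extends to an admissible trajectory when the gaps are long enough.

Give each slot an independent, uniformly distributed sign $\sigma=\pm1$.
Define the disturbance $\bar d$ and a test signal $\vartheta$ by
\[
(\bar d,\vartheta)=\sigma(\bar d^\circ,\beta^{-2}\bar e^\circ)\ \mbox{ in the first half of a slot},\qquad
(\bar d,\vartheta)=\sigma(\bar b,\bar\eps)\ \mbox{ in the second half},
\]
and by zero elsewhere.
Let $p^j$ and $q^j$ be the sums of the translated signals $\sigma p$ and $\sigma q$ over round $j$.
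For a scalar signal $f$, put
\begin{align}
\label{Delta}
(\delta f)(t)=\sum_{j=1}^{\ell-1}q^{j+1}(t)^T\,\Gamma^{-1}\int_\R p^j(s)f(s)\,ds .
\end{align}
This operator is linear. It is causal because round $j$ ends before round $j+1$ begins.
Since $\int q^j(q^j)^Tdt=\Gamma$,
\[
\|\delta g_kf\|^2=\sum_{j=1}^{\ell-1}\Big|\int_\R\Gamma^{-1/2}(g_k^*p^j)\,f\,dt\Big|^2 .
\]
Thus $\|\delta g_k\|^2$ is the largest eigenvalue of the Gram matrix of the components of the signals $\Gamma^{-1/2}g_k^*p^j$.
Inner products of distant translates of $L_2$ functions tend to zero.
As the gaps grow, this Gram matrix therefore tends to $I_{\ell-1}\otimes\Gamma^{-1/2}\Gamma_k\Gamma^{-1/2}<I$.
Fix the gaps so that $\delta\in\DD$ for each of the finitely many sign patterns.

Run the given controller with $(\rho,\delta,\bar d)$.
From (\ref{Delta}),
\begin{align}
\label{Tele}
\langle q^1,w\rangle=0,\qquad\langle q^{j+1},w\rangle=\langle p^j,u\rangle\quad(1\le j<\ell).
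\end{align}
Consider a slot with center $t_0$ and sign $\sigma$.
The operator $P_{t_0}\delta$ does not depend on $\sigma$.
Up to time $t_0$, the disturbance of this slot adds $\sigma x^\circ$ to $x$, adds $\sigma\bar e^\circ$ to $\bar e$, and leaves $y$ unchanged.
By uniqueness of the closed-loop solution, the signals $u$, $x-\sigma x^\circ$ and $\bar e-\sigma\bar e^\circ$ do not depend on $\sigma$ up to time $t_0$.
Their products with $\sigma$ therefore have mean zero.
Integrating (\ref{Pair}) over the second half of the slot, and adding the first half, we obtain
\[
\mathbb E\int_{\rm slot}\vartheta^T\bar e\,dt
=\beta^{-2}\|\bar e^\circ\|^2+\lambda(0)^Tx^\circ(0)+\|\bar b\|^2
+\mathbb E\int_{\rm slot}\sigma\,(p^Tu-q^Tw)\,dt .
\]
Sum over all slots.
By (\ref{Tele}), the last terms add up to $\mathbb E\langle p^\ell,u\rangle$.
By (\ref{Reg}),
\[
2\langle\vartheta,\bar e\rangle\le\beta^2\|\vartheta\|^2+\|\bar d\|^2
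=\ell\sum_{\rm family}\left(\beta^{-2}\|\bar e^\circ\|^2+\beta^2\|\bar\eps\|^2+\|\bar d^\circ\|^2+\|\bar b\|^2\right).
\]
Hence $\ell J\le-2\,\mathbb E\langle p^\ell,u\rangle$.
The norm $\|p^\ell\|$ does not depend on $\ell$, and $\|u\|\le\beta\|\bar d\|/\alpha=O(\sqrt\ell)$.
Letting $\ell\to\infty$ gives $J\le0$.

{\bf Step 4: The scalings.}
The tuples $(J,\Gamma-\Gamma_1,\dots,\Gamma-\Gamma_N)$ of finite families form a convex cone in a finite-dimensional space.
By Step 3, it does not meet the open cone on which every component is positive definite.
Separation gives $\mu\ge0$ and $Y_k\ge0$, not all zero, such that every experiment satisfies
\[
\mu J+\|q\|_Y^2-\|F^*p\|_\Lambda^2\le0 .
\]
If only $\eps_w$ is nonzero, then $p=0$ and $q$ is arbitrary.
So $\mu=0$ would force $Y=0$, which is impossible.
We normalize $\mu=1$.
The matrices $Y_k$ do not depend on $\rho$.

{\bf Step 5: The Lyapunov matrices.}
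The signal $F^*p=B_g^T\zeta+D_g^Tp$ is generated by $-\dot\zeta=A_g^T\zeta+C_g^Tp$ with $\zeta(T)=0$.
Fix $\rho$. The inequality of Step 4 reads
\begin{align}
\label{Three}
2\lambda(0)^Tx^\circ(0)\le J_-+J_0+J_+,
\end{align}
where
\begin{gather*}
J_-=\|\bar d^\circ\|^2-\beta^{-2}\|\bar e^\circ\|^2,\qquad
J_0=\int_{-\infty}^0|F^*p|_\Lambda^2dt,\\
J_+=\beta^2\|\bar\eps\|^2-\|\bar b\|^2-\|q\|_Y^2+\int_0^T|F^*p|_\Lambda^2dt .
\end{gather*}
As in dissipativity theory \cite{Wil71}, we minimize each term over all horizons.
We minimize $J_-$ over pasts with $x^\circ(0)=x$, $J_0$ over extensions of $p$ with $\zeta(0)=\zeta$, and $J_+$ over futures with $(\lambda(0),\zeta(0))=\psi$.

Every $x$ is reached, because $d_x$ and $d_y$ are free.
Every $\psi$ is reached, because $\eps_x$ and $\eps_u$ are free and $(C_g,A_g)$ is observable.
The three infima are finite: $J_0\ge0$, and (\ref{Three}) bounds $J_-$ and $J_+$ from below when the future or the past, respectively, is zero.
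A finite infimum of a quadratic form over the fibers of a linear surjection is a quadratic form.
Write the infima as $x^TSx$, $\zeta^T\Sigma\zeta$ and $\psi^TR_0\psi$, and put $R=R_0+\diag\{0,\Sigma\}$.
The matrix $\Sigma$ does not depend on $\rho$.
For given $(x,\psi)$ the three minimizations are independent, so (\ref{Three}) gives
\begin{align}
\label{Coup}
2\lambda^Tx\le x^TSx+\psi^TR\psi\qquad\mbox{for all }x,\psi .
\end{align}

Each infimum obeys a dissipation inequality, obtained by attaching a short trajectory and differentiating.
For $J_0$ it is
\[
0\le|B_g^T\zeta+D_g^Tp|_\Lambda^2+2\zeta^T\Sigma(A_g^T\zeta+C_g^Tp)=|(\zeta,p)|_\Theta^2,
\]
which is (\ref{LMI0}).
For $J_+$, take $\eps_x$, $\eps_u$ and $\eps_w$ to be zero, so that $p=q=a$ and $-\dot\psi=\cA^T\psi+\cC^T\eps$. Then
\[
2\psi^TR_0(\cA^T\psi+\cC^T\eps)\le\beta^2|\eps|^2-|b|^2-\alpha^2|\lambda|^2-|a|_Y^2+|B_g^T\zeta+D_g^Ta|_\Lambda^2 .
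\]
In terms of $R$, this says that the form (\ref{Form1}) with $\dot R=0$ is at most
\begin{align}
\label{Slack}
-\alpha^2|\lambda|^2-(\gamma^2-\beta^2)|\eps|^2 .
\end{align}
For $J_-$, start from any $(x,d)$ with $C_2x+D_{21}d=0$.
Keep $d$ constant, and take $d_x=0$ and $d_y=-C_2x-D_{21}d$, which vanishes initially. This gives
\begin{align}
\label{DissS}
2x^TS(Ax+B_1d)+\beta^{-2}|C_1x+D_{11}d|^2-|d|^2\le-\alpha^2\beta^{-2}|x|^2 .
\end{align}

{\bf Step 6: Strictness and dependence on $\rho$.}
Replace $\beta$ by $\gamma$ on the left of (\ref{DissS}).
The resulting form is negative unless $x=0$ and $D_{11}d=0$, and in that case it equals $-|d|^2$.
Hence (\ref{LMI2}) holds at $\rho$.
Let $Q_g>0$ solve $\He\{A_gQ_g\}=-I$.
Adding $\eta\,\diag\{0,Q_g\}$ to $R$ adds $\eta(-|\zeta|^2+2\zeta^TQ_gC_g^Ta)$ to (\ref{Form1}).
By (\ref{Slack}), condition (\ref{LMI1}) then holds for small $\eta>0$.
Adding a small multiple of the identity to $R$ and $S$ turns (\ref{Coup}) into (\ref{LMI3}).

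The pair $(R,S)$ found at $\rho$ remains feasible near $\rho$.
The conditions are affine in $(R,S)$, and $(\Lambda,\Sigma)$ is common to all $\rho$.
A finite smooth partition of unity therefore gives $C^1$ solutions on $\cP$.
Finally, adding a small multiple of the identity to each $Y_k$ makes it positive definite and preserves all four conditions.
This proves (ii).
\end{proof}

\begin{remark}
The operators (\ref{Delta}) are not delays.
Theorem~\ref{Thm.Nec} identifies the limit of every design method that uses only linearity, causality and the bounds (\ref{Bounds}).
In the cases it covers, a better guarantee for true delays requires further information about the delay.
At a prescribed positive rate $\nu$, we prove only that (\ref{LMI0})--(\ref{LMI3}) are sufficient and that their version with $\nu=0$ is necessary.
\end{remark}

\subsection{Complexity of Conic Combinations}

One might hope to remove the slack variable of \cite{Wu26a} and still compute the best conic combination efficiently.
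This is impossible unless ${\rm P}={\rm NP}$.

\begin{theorem}
\label{Thm.NP}
Given an LTI plant and scalar weights $\phi_1,\dots,\phi_N$ with $\phi_k^{\pm1}\in\RH$, all with rational coefficients, it is NP-hard to decide whether a conic certificate exists.
This holds with $m=1$, $y=x$, and $d,e$ absent.
\end{theorem}

\begin{proof}
{\bf Step 1: Interpolation.}
Let $A=\diag\{\omega_1,\dots,\omega_n\}$ with distinct $\omega_i>0$, and let $B_2$ be the vector of ones.
In an internally stable loop, the transfer function $T$ from $w$ to $u$ is stable, and so is $X=(sI-A)^{-1}B_2(T-1)$.
Hence $T(\omega_i)=1$.
Conversely, any $T\in\RH$ with these values is produced by the exact-memory controller $u=Tw+K_0(x-Xw)$, where $A+B_2K_0$ is Hurwitz.

For $\theta$ in the probability simplex, let $\phi_\theta$ be the stable minimum-phase function, positive on the positive axis, with $|\phi_\theta|^2=\sum_k\theta_k|\phi_k|^2$ on the imaginary axis.
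By the KYP lemma, a conic certificate exists if and only if $\|\phi_\theta T\|_\infty<1$ for some such $T$ and some $\theta>0$.
By the Nevanlinna--Pick theorem \cite{DFT92}, this holds if and only if, for some $\theta>0$,
\begin{align}
\label{Pick}
\left[\frac{2\sqrt{\omega_i\omega_j}}{\omega_i+\omega_j}\,(1-c_ic_j)\right]_{i,j}>0,\qquad c_i=\phi_\theta(\omega_i).
\end{align}

{\bf Step 2: The graph problem.}
It is NP-hard to decide whether a graph of maximum degree three has an independent set of size $K$ \cite{GJS76}.
By deleting isolated vertices and adding disjoint edges, we may assume that no vertex is isolated and that $K\ge4$ is a square.
Let the graph have $N\ge K$ vertices, edges $\{k_i,k_i'\}$ for $i=1,\dots,n$, and independence number $K^*$. Then
\begin{align}
\label{Poly}
\max\left\{|t|^2:\ t\ge0,\ t_{k_i}+t_{k_i'}\le1\mbox{ for all }i\right\}=K^* .
\end{align}
Indeed, indicator vectors of independent sets are feasible.
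The maximum is attained at an extreme point, whose entries lie in $\{0,\frac12,1\}$ \cite{NT74}.
The vertices with value $1$ are independent and are not adjacent to those with value $\frac12$.
By the degree bound, at least a quarter of the latter form an independent set.

{\bf Step 3: The weights.}
Put $\eta=1/(100N)$, $\varrho=4N/(4N+1)$, $h=2\varrho\sqrt K$ and $C=h+3$.
Define levels in $[\eta,C]$ by
\[
h_{k,2i-2}=\eta+h\,{\bf 1}_{k=k_i},\qquad h_{k,2i-1}=\eta+h\,{\bf 1}_{k=k_i'},\qquad h_{k,2n}=3 .
\]
For a large integer $Q$, set
\[
\omega_i=Q^{2i-1},\qquad\phi_k(s)=h_{k,0}+\sum_{l=1}^{2n}(h_{k,l}-h_{k,l-1})\frac s{s+Q^l}.
\]
Let ${\rm Re}\,s\ge0$ and $Q^{l-1/2}\le|s|\le Q^{l+1/2}$, where the lower bound is dropped for $l=1$ and the upper bound for $l=2n$.
Each fraction of lower index is within $Q^{-1/2}$ of $1$, and each fraction of higher index is within $Q^{-1/2}$ of $0$. Therefore
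\begin{align}
\label{Stair}
\left|\phi_k(s)-\frac{h_{k,l-1}Q^l+h_{k,l}s}{s+Q^l}\right|\le\eta_1:=2nCQ^{-1/2}.
\end{align}
The fraction in (\ref{Stair}) has real part at least $\eta$ and modulus at most $2C$.
If $\eta_1\le\eta/2$, then $\eta/2\le|\phi_k|\le3C$ on the closed right half-plane, and $\phi_k^{\pm1}\in\RH$.

Put $\bar h_l=(\sum_k\theta_kh_{k,l}^2)^{1/2}$ and $f_i(s)=(\bar h_{2i-2}\,\omega_i+\bar h_{2i-1}s)/(s+\omega_i)$.
By (\ref{Stair}), $|\phi_\theta(j\omega)|$ and $|f_i(j\omega)|$ differ by at most $\eta_1$ when $Q^{-1/2}\le|\omega|/\omega_i\le Q^{1/2}$.
The remaining frequencies have Poisson measure at most $2Q^{-1/2}$ as seen from $\omega_i$.
The Poisson formula gives
\[
|\log c_i-\log f_i(\omega_i)|\le2\eta_1/\eta+2Q^{-1/2}\log(6C/\eta).
\]
We can therefore choose $Q>20nN$, polynomial in $N$, such that $\eta_1\le\eta/2$ and $|c_i-f_i(\omega_i)|\le\eta$ for all $i$ and $\theta$.
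The instance has polynomial bit length.
With $t_k=\sqrt{K\theta_k}$, the value $f_i(\omega_i)=(\bar h_{2i-2}+\bar h_{2i-1})/2$ is within $\eta$ of $\varrho(t_{k_i}+t_{k_i'})$. Hence
\begin{align}
\label{ci}
|c_i-\varrho(t_{k_i}+t_{k_i'})|\le1/(50N).
\end{align}

{\bf Step 4: Correctness.}
If $K^*\ge K$, take $\theta$ uniform on an independent set of size $K$.
By (\ref{ci}), $0<c_i<1-1/(10N)$, and this persists for some nearby $\theta>0$.
The matrix (\ref{Pick}) then has diagonal entries above $1/(10N)$ and off-diagonal entries of modulus at most $2/Q$.
It is positive definite by diagonal dominance.

If $K^*\le K-1$, then for every $\theta$ we have $|t|^2=K$.
By (\ref{Poly}), some edge has $t_{k_i}+t_{k_i'}\ge\sqrt{K/(K-1)}\ge1+1/(2N)$.
Then (\ref{ci}) gives $c_i>1$, and (\ref{Pick}) fails.
\end{proof}

\begin{remark}
These weights are valid delay multipliers for $r=1/2$ and small $\bar\tau$.
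Indeed, $|\phi_k(\infty)|^{-2}=1/9<3/(4\kappa^2)$, so $|\phi_k|^{-2}\le\frac14|g_a|^2+\frac34g_b^2$ when $\bar\tau$ and $\epsilon$ are small.
Theorem~\ref{Thm.Harm}(a) then applies.
\end{remark}

\subsection{Memoryless Control}

When the delay is not measured, only the estimation condition changes.

\begin{corollary}
\label{Cor.Mem}
Theorems~\ref{Thm.Syn} and \ref{Thm.Dom} hold for memoryless controllers if (\ref{LMI2}) is replaced by
\begin{align}
\label{LMI2m}
2x^TS(Ax+B_1d-B_2w)+x^T\dot Sx+\gamma^{-2}|C_1x+D_{11}d-D_{12}w|^2<|d|^2+|w|_{Y^{-1}}^2
\end{align}
for all nonzero $(x,d,w)$ with $C_2x+D_{21}d=0$.
For a fixed sum $Y=\sum_kY_k$, the conditions are LMIs in all variables.
If $m=1$, they require a search over one scalar, for any $N$.
If moreover $d$ and $e$ are absent, one may fix $Y=1$.
\end{corollary}

\begin{proof}
Repeat both proofs with $\mathsf y=(y,\xi)$.
The second inequality of Lemma~\ref{Lem.LPV}(b) becomes (\ref{LMI2m}), which is an LMI for fixed $Y$ after a Schur complement.
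Without $d$ and $e$, all conditions are invariant under $(\Lambda,\Sigma,R,S)\mapsto(t\Lambda,t\Sigma,tR,S/t)$ for $t>0$.
\end{proof}

\section{Examples}
\label{Sec.Ex}

We compare the two ways of combining a library on the plant
\[
\dot x(t)=x(t)+u(t-\tau(t)),\qquad y=x,
\]
where both can be evaluated by hand.

In any internally stable LTI loop, the map $T$ from $w$ to $u$ has $T(1)=1$.
The conic test in frequency-domain form is $\sum_k\theta_k|g_k|^{-2}|T|^2<1$, with $\theta$ in the simplex.
It implies $|T|\le\prod_k|g_k|^{\theta_k}$.
If the weights have no zeros in the open right half-plane, the Poisson formula gives
\begin{align}
\label{Single}
\max_k|g_k(1)|\ge1 .
\end{align}
On this plant, a conic combination is thus no better than its best member.

For the harmonic combination, take $Y=1$ and a scalar $G$ with $|G|^2\le Z$ and $G(1)>1$.
Realize $u=Gv$ in the form (\ref{Pre}).
The variable $x_1=x+C_g(I-A_g)^{-1}\xi$ satisfies $\dot x_1=x_1+G(1)v-w$.
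For $k>1$, the law $v=-kx_1/G(1)$ gives the gain $k/((k-1)G(1))$ from $w$ to $v$.
For large $k$ this is less than one, and Theorem~\ref{Thm.Harm}(a) proves robust stability.

{\bf Example 1.}
Take the library (\ref{Elem}) with $r<1$.
By (\ref{Single}), the conic test requires $\bar\tau<1$.
With $Y_1=\theta$ and $Y_2=1-\theta$, we may use
\[
G(s)=\frac{\sqrt\theta+\sqrt{1-\theta}\,\bar\tau s/\kappa}{\bar\tau s+\epsilon},\qquad
\max_\theta G(1)=\frac{\sqrt{1+\bar\tau^2/\kappa^2}}{\bar\tau+\epsilon}.
\]
For small $\epsilon$, the same two IQCs now certify any $\bar\tau<\kappa/\sqrt{\kappa^2-1}$.
This bound exceeds $1$ for every $r<1$, and it equals $2/\sqrt3$ at $r=0$.
The comparison concerns this library only. Any sharper valid weight can be added to it.

{\bf Example 2.}
Let $\pi_\ell$ be the Butterworth polynomial of degree $\ell$, so that $|\pi_\ell(j\omega)|^2=1+\omega^{2\ell}$.
Its roots lie on the left half of the unit circle, so $\pi_\ell(1)\ge2^{\ell/2}$.
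The weights $g_1=g_a/\pi_\ell$ and $g_2=s^\ell g_a/\pi_\ell$ are valid for every $r$.
The first is informative at low frequencies and the second at high frequencies.
By (\ref{Single}), the conic test requires $\bar\tau<2^{-\ell/2}$.
With $Y_1=Y_2=1/2$ we have $Z=|g_a|^2/2$, and $G=g_a/\sqrt2$ certifies any $\bar\tau<1/\sqrt2$ for small $\epsilon$.
The ratio of the certified delay bounds is therefore unbounded, even with two multipliers.

\section{Conclusions}
\label{Sec.Con}

Combining diagonal delay multipliers harmonically gives exact-memory synthesis conditions for LPV plants that are convex in all variables and that contain every conic design with constant scalings.
For LTI plants and in the limit of slow parameter variation, these conditions give the best performance that any causal controller can guarantee against the linear operators described by the library.
Optimizing conic combinations is NP-hard and can be arbitrarily more conservative.
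Multipliers with off-diagonal terms, and exactness at a prescribed positive parameter rate, are not covered by these results.

\end{document}
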